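# Beyond the Diameter in Frank-Wolfe Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimistic Frank-Wolfe algorithm of Martínez-Rubio and Pokutta certifies a primal-dual gap of $4LD^2/(t+1)$ for an $L$-smooth convex function on a set of diameter $D$. We show that, for the Euclidean norm, the diameter can be replaced by the Kolmogorov widths of the set. If the $n$-th width is $O(n^{-s})$, our algorithm certifies a gap of $O(L/t^{1+2s})$ with $t$ gradients and at most $3t$ linear minimizations, in any dimension. It is told neither $s$ nor any approximating subspace. It needs no curvature of the set, no strong convexity, and no condition on the minimizer. The exponent is optimal for every $s\ge0$. We also show that this guarantee fails for general norms, where we prove a weaker one.

## 1. Introduction

This paper concerns the problem
$$\min_{x\in\mathcal X}f(x),$$
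where $f$ is convex and $L$-smooth. The compact convex set $\mathcal X\subset\mathbb R^d$ is accessible only through a linear minimization oracle (LMO), which maps $c$ to a point $\mathrm{LMO}(c)\in\arg\min_{v\in\mathcal X}\langle c,v\rangle$. This is the setting of the Frank-Wolfe (FW) algorithm (Frank & Wolfe, 1956).

Martínez-Rubio & Pokutta (2025, Theorem 3.1) prove that their optimistic FW algorithm, run with an LMO, has a primal-dual gap $G_t$ satisfying
$$f(x_t)-f(x^*)\le G_t\le\frac{4LD^2}{t+1}.$$
The order $LD^2/t$ is unavoidable on a simplex that extends a distance of order $D$ in each of about $2t$ orthogonal directions. Many high-dimensional sets are much thinner than that. Thinness is measured by the Kolmogorov widths
$$w_n\overset{\rm def}{=}\min_{\substack{A\text{ affine}\\ \dim A\le n}}\ \max_{x\in\mathcal X}\operatorname{dist}(x,A),\qquad W_s\overset{\rm def}{=}\max_{n\ge0}\,(n+1)^sw_n .$$
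Since $D/2\le w_0=W_0\le D$, a bound in terms of the diameter uses only the first term of this sequence. We give an algorithm that benefits from all of it.

### Contribution

**A Width-Adaptive Algorithm.** Using one gradient and at most three LMO calls per round, we obtain feasible iterates and a computable primal-dual gap with
$$f(x_t)-f(x^*)\le G_t\le C_s\frac{LW_s^2}{t^{1+2s}}\qquad\text{for all }s\ge0\text{ simultaneously}$$
(Theorem 3.5). The case $s=0$ is the order $LD^2/t$. Moreover, for every $n$, the gap falls below $\varepsilon$ within $\tilde O(n+1)+O(Lw_n^2/\varepsilon)$ rounds. Thus $n$ long directions of $\mathcal X$, unknown in advance, cost only an additive term.

**Optimality.** The exponent $1+2s$ cannot be improved, even if gradients are free (Proposition 4.1).

**Other Norms.** For general norms, no deterministic method that learns about the instance only through its oracles has an exponent above $\max\{1,2s\}$. For $s>1/2$, every exponent below $2s$ is attained if a suitable inner product is supplied (Corollary 4.2).

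These results concern oracle complexity, and the auxiliary convex programs are assumed to be solved exactly. Compared with the theorem of Martínez-Rubio and Pokutta, our main theorem uses the Euclidean norm, takes $L$ as an input, and assumes smoothness in the slightly stronger form (1) below. It improves the order of convergence, but not the constant at $s=0$.

### Related Work

Jaggi (2013) and Lan (2013) established the worst-case order $LD^2/t$. He, Mo & Wang (2026) recently lowered the classical leading constant $2$ to $1+\epsilon$ for the Euclidean norm and to $1.91$ in general. Conditional gradient sliding (Lan & Zhou, 2016) saves gradients but keeps $O(LD^2/\varepsilon)$ LMO calls.

Faster rates usually come from curvature or conditioning. See Garber & Hazan (2015) and Grimmer & Liu (2026) for strongly convex sets, Lacoste-Julien & Jaggi (2015) for polytopes, and Pokutta (2026a) for local dual sharpness. Smoothness of the set does not help (Pokutta, 2026b). Garber & Wolf (2021) weaken the dependence on $D$ by using a stronger oracle. Cutting-plane methods with accuracy certificates converge linearly, at a speed governed by the dimension (Nemirovski, Onn & Rothblum, 2010).

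The closest result we know is due to Siegel & Xu (2022). They show that the orthogonal greedy algorithm has squared error $O(t^{-1-2s})$ when the symmetric convex hull of its dictionary has entropy numbers $O(n^{-1/2-s})$. Their objective is the squared distance to a point of that hull. Their iterates are projections onto linear spans, so they need not be feasible. We know of no earlier rate of this kind for constrained minimization of a general smooth convex function.

We borrow several techniques. Inscribed ellipsoids come from Tarasov, Khachiyan & Erlikh (1988). Our potential is a forward-backward envelope (Patrinos & Bemporad, 2013), and the alternative between descent and a cut is that of bundle methods. Small steps toward a learner's prediction appear in Cutkosky (2019) and in optimistic FW. Bubeck & Lee (2016) combine descent with cutting-plane centers. Determinant arguments relate greedy selection to widths in DeVore, Petrova & Wojtaszczyk (2013), and dyadic decompositions of widths go back to Carl (1981).

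## 2. Preliminaries and Groundwork

Until Section 4, $\|\cdot\|$ is the Euclidean norm. We write $f^*=f(x^*)$ for the optimal value and $\Pi_E$ for the orthogonal projection onto a subspace $E$. Let
$$\ell_x(u)=f(x)+\langle\nabla f(x),u-x\rangle,\qquad D_f(u,x)=f(u)-\ell_x(u).$$
A gradient call at $x$ returns $f(x)$ and $\nabla f(x)$. Constants $C$ are absolute, and constants such as $C_s,c_s>0$ depend only on their subscripts. We assume
$$D_f(u,x)\ge\frac1{2L}\|\nabla f(u)-\nabla f(x)\|^2\qquad\text{for all }u,x\in\mathcal X.\tag{1}$$
This holds whenever $f$ is convex and $L$-smooth on $\mathbb R^d$. Adding (1) to its copy with $u$ and $x$ exchanged shows that $\nabla f$ is $L$-Lipschitz on $\mathcal X$. Hence $D_f(u,x)\le\frac L2\|u-x\|^2$ there.

The analysis sees the widths through the quantity
$$\Gamma(\delta)\overset{\rm def}{=}\min\{-\ln\det M:\ 0\prec M\preceq I,\ \operatorname{diam}(M\mathcal X)\le\delta\},$$
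which is nonincreasing in $\delta>0$. It is the logarithmic loss of volume needed to squeeze $\mathcal X$ to diameter $\delta$.

**Lemma 2.1.**
(a) If $\delta\ge4w_n$, then $\Gamma(\delta)\le n\ln\max\{1,2D/\delta\}$.
(b) If $m\ge0$ is an integer and $\delta\ge4W_s2^{-ms}$, then $\Gamma(\delta)\le6(s+1)2^m$.

For $\Sigma\succ0$, let $\mathcal E(\theta,\Sigma)=\{\theta+\Sigma^{1/2}u:\|u\|\le1\}$. The next lemma is a form of the inequality behind the method of inscribed ellipsoids. We will also need its upper bound on $\bar\Sigma$.

**Lemma 2.2.** Suppose $\theta$ is not an interior point of $\mathcal E(\theta',\Sigma')$. Put $\bar\theta=(\theta+\theta')/2$ and $\Delta=(\theta-\theta')/2$. Then the convex hull of $\mathcal E(\theta,\Sigma)\cup\mathcal E(\theta',\Sigma')$ contains an ellipsoid $\mathcal E(\bar\theta,\bar\Sigma)$ with
$$\bar\Sigma\preceq\tfrac12(\Sigma+\Sigma')+\Delta\Delta^\top,\qquad\det\bar\Sigma\ge\tfrac98\sqrt{\det\Sigma\,\det\Sigma'} .$$

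Both lemmas are proved in Appendix A.

## 3. A Width-Adaptive Frank-Wolfe Algorithm

We describe the method here and give the proofs in Appendix B. Its basic unit is an *attempt* to halve a known gap $G$ within $O(N)$ rounds, where the integer $N\ge1$ is a guess. An attempt uses the parameters
$$\kappa=\frac G{30},\qquad\tau=\frac\kappa N,\qquad\eta=\frac\tau{10},\qquad r=\sqrt{\frac\tau{4L}},\qquad\delta=Nr=\sqrt{\frac{NG}{120L}} .$$
We call $N$ *adequate* for $G$ if $\Gamma(\delta)\le N$. During an attempt, coordinates are centered at its starting point, so $0\in\mathcal X$.

Each round takes a small step toward a hint $z$ for the location of the minimizer. The round either lowers a potential by $\eta$, or produces an affine lower bound on $f$ that rules out a ball around $z$. For adequate $N$, each outcome occurs only $O(N)$ times.

### 3.1 A regularizer built from LMO answers

For $u\in\mathbb R^d$ let $\hat u=(u/r,1)$. For $\theta\in\mathbb R^{d+1}$ define the affine function $a_\theta(u)=\tau\langle\theta,\hat u\rangle$. Given a nonempty finite set $V\subset\mathcal X$, call $(\theta,\Sigma)$ *admissible* if $\Sigma\succ0$ and
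$$\langle\theta,\hat v\rangle\ge\sqrt{\hat v^\top\Sigma\hat v}\qquad\text{for all }v\in V.$$
Equivalently, $\mathcal E(\theta,\Sigma)$ lies in the convex cone of parameters whose affine functions are nonnegative on $V$.

A superscript $\circ$ denotes the first $d$ coordinates of a vector, or the leading $d\times d$ block of a matrix. Define
$$\pi(\Sigma)=\tau\,(\operatorname{tr}\Sigma^\circ-d+1-\ln\det\Sigma),\qquad\psi_V(u)=\sup_{(\theta,\Sigma)\text{ admissible}}\{-a_\theta(u)-\pi(\Sigma)\}.$$

**Lemma 3.1.** The function $\psi_V$ is at most $0$ on $\operatorname{conv}V$ and is $+\infty$ elsewhere. For every admissible pair and every $u\in\operatorname{conv}V$ we have $\pi(\Sigma)\ge-a_\theta(u)/2$. If $N$ is adequate, then $\psi_V\ge-5\kappa$.

Given $V$ and a current point $x\in\operatorname{conv}V$, let
$$\Phi(p)=\min_u\{\ell_x(u)+\psi_V(u)+L\|u-p\|^2\},\qquad\Psi=\Phi(x).$$
The number $\Psi$ is our potential. It is computed from the dual objective
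$$J_p(\theta,\Sigma)=\ell_x(p)-a_\theta(p)-\frac1{4L}\|\nabla f(x)-\nabla a_\theta\|^2-\pi(\Sigma).$$
Maximizing $J_p$ over admissible pairs is a convex program in $(\theta,\Sigma^{1/2})$ and requires no oracle call.

**Lemma 3.2.** The maximum of $J_p$ is attained and equals $\Phi(p)$. For a maximizer $(\theta,\Sigma)$, put $e=\nabla f(x)-\nabla a_\theta$ and $x^+=p-e/(2L)$. Then $x^+\in\operatorname{conv}V$ attains the minimum defining $\Phi(p)$. The function $\Phi$ is convex and continuously differentiable, and
$$\nabla\Phi(p)=e,\qquad\psi_V(x^+)=-a_\theta(x^+)-\pi(\Sigma),\qquad J_x(\theta,\Sigma)=\Psi-D_\Phi(x,p).$$

The progress guaranteed by a FW short step shrinks as the new vertex moves farther away. The regularizer removes this dependence.

**Lemma 3.3.** Let $(\theta,\Sigma)$ be admissible with $J_x(\theta,\Sigma)\ge\Psi-\eta$. If $a_\theta(v)\le0$, then adding $v$ to $V$ lowers $\Psi$ by at least $\eta$.

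### 3.2 Hints

The hints come from a cutting-plane method in a subspace that grows when needed. For a polytope $P$ in a subspace $E$, let $\mu(P)$ be the product of the semi-axes of its inscribed ellipsoid of maximum volume. We set $\mu(P)=1$ if $E=\{0\}$.

> **Algorithm 1: Hint routine**
>
> **State:** a subspace $E$, a polytope $P\subset E$, and a matrix $Q$. Initially $E=P=\{0\}$ and $Q=\delta^2I$.
>
> **Hint:** let $\zeta$ be the center of the maximum-volume ellipsoid in $P$. Return the point $z\in QE$ with $\Pi_Ez=\zeta$.
>
> **Update** with a unit vector $h$:
> 1. Let $\phi$ be the vector in $h+E$ with $Q\phi\perp E$.
> 2. Set $v^\pm\gets\mathrm{LMO}(\mp\phi)$, $\ b\gets v^+-v^-$, and $\omega\gets(\phi^\top Q\phi+\langle\phi,b\rangle^2)^{1/2}$.
> 3. If $\omega>2\delta$ (*extension*), replace the state by $E'=E+\mathbb Rh$, $\ Q'=Q+bb^\top$, and $P'=\{u\in E':\Pi_Eu\in P,\ |\langle\phi,u-\frac{v^++v^-}2\rangle|\le\omega\}$.
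> 4. Otherwise (*cut*), halt if $\phi=h$. If $\phi\ne h$, set $P\gets\{u\in P:\langle h-\phi,u-\zeta\rangle\le0\}$.
> 5. Halt if $\mu(P)<(\delta/2)^{\dim E}$.

The vectors $z$ and $\phi$ exist and are unique because $Q\succ0$.

**Lemma 3.4.** Algorithm 1 halts within $37\,\Gamma(\delta)+1$ updates. Let $z_i$ be its hint before the update with $h_i$. When it halts, no $y\in\mathcal X$ satisfies $\langle h_i,y-z_i\rangle<-4\delta$ for all $i$.

### 3.3 The algorithm and its guarantee

> **Algorithm 2: Attempt$(x,G,N)$**
>
> Set $V\gets\{x\}$ and $\lambda\gets+\infty$, and initialize Algorithm 1. Repeat the following round at most $400N$ times, with $\Phi$ and $\Psi$ referring to the current $x$ and $V$.
> 1. Get a hint $z$.
> 2. Set $p\gets x+\gamma(z-x)$ for the largest $\gamma\in[0,\frac1{N+1}]$ such that $D_\Phi(x,p)\le\eta$.
> 3. Compute $(\theta,\Sigma)$ and $x^+$ as in Lemma 3.2. Make a gradient call at $x^+$, and set $v\gets\mathrm{LMO}(\nabla a_\theta)$.
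> 4. If $a_\theta(v)\le0$, add $v$ to $V$.
> 5. Else, if $f(x^+)+\psi_V(x^+)\le\Psi-\eta$, set $x\gets x^+$.
> 6. Else, set $c\gets\ell_{x^+}-a_\theta$ and $\lambda\gets\min\{\lambda,\ c(z)-4\delta\|\nabla c\|\}$. If $\nabla c\ne0$, update Algorithm 1 with $\nabla c/\|\nabla c\|$. If $\nabla c=0$ or Algorithm 1 halts, **return** $\bar x=x-\nabla\Phi(x)/(2L)$ and $\lambda$.

> **Algorithm 3: Width-adaptive Frank-Wolfe**
>
> **Input:** $x_0\in\mathcal X$ and $L$.
> 1. Set $x\gets\mathrm{LMO}(\nabla f(x_0))$ and $G\gets f(x)-\ell_{x_0}(x)$.
> 2. While $G>0$: run Attempt$(x,G,N)$ for $N=1,2,4,\dots$, each time from the same $x$, until one returns $(\bar x,\lambda)$ with $f(\bar x)-\lambda\le G/2$. Then set $x\gets\bar x$ and $G\gets f(\bar x)-\lambda$.

We count the initialization as two rounds, and the gradient call at each returned $\bar x$ as one round. Let $x_t$ and $G_t$ be the values of $x$ and $G$ in Algorithm 3 after $t$ rounds.

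**Theorem 3.5.** Let $\mathcal X\subset\mathbb R^d$ be compact and convex, and let $f$ satisfy (1). Each round of Algorithm 3 makes one gradient call, at a point of $\mathcal X$, and at most three LMO calls. For all $t\ge2$ and all $s\ge0$, we have $x_t\in\mathcal X$ and
$$f(x_t)-f(x^*)\le G_t\le C_s\frac{LW_s^2}{t^{1+2s}} .$$
Moreover, $G_t\le\varepsilon$ as soon as
$$t\ge C\min_{n\ge0}\left\{\frac{Lw_n^2}\varepsilon+(n+1)\ln^2\Big(2+\frac{LD^2}\varepsilon\Big)\right\}.$$

The proof shows that each returned $\lambda$ is at most $\min_{\mathcal X}\max_i\ell_{y_i}$, where the $y_i$ are the points of the gradient calls. By the minimax theorem, this quantity is the heavy-ball lower bound used by Martínez-Rubio & Pokutta (2025), with the best weights. So $G_t$ certifies a gap of the same kind as theirs.

**Example 3.6.** Let $\mathcal M_d=\{x:1\ge x_1\ge\dots\ge x_d\ge0\}$, which has diameter $\sqrt d$. For $1\le n\le d$, split the coordinates into at most $n$ intervals of length at most $\lceil d/n\rceil$. A vertex is constant on all but one interval, so $w_n^2\le\lceil d/n\rceil/4\le d/(n+1)$. Hence $W_{1/2}\le D$, and Theorem 3.5 gives $G_t=O(LD^2/t^2)$ with an absolute constant. Widths are monotone under inclusion, so the bound $O(Ld/t^2)$ also holds on every compact convex subset of $\mathcal M_d$, whatever its facial structure.

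## 4. Lower Bounds and Other Norms

In the next statement, a method receives $d$, $L$ and a feasible starting point. It may query both oracles anywhere in $\mathbb R^d$. An infeasible output has infinite error.

**Proposition 4.1.** Let $s\ge0$, $t\ge1$ and $d\ge3t+3$, and fix a deterministic method.

(a) If the method makes at most $t$ LMO calls, then its error on some Euclidean instance is at least $c_sLW_s^2/t^{1+2s}$.

(b) Suppose it makes at most $t$ oracle calls in total. Then there are a norm and an instance, with $f$ convex and $L$-smooth on $\mathbb R^d$ and $W_s$ measured in that norm, on which its error is at least
$$\frac{c_s\,LW_s^2}{t^{\max\{1,2s\}}\ln^4(t+2)} .$$

Part (a) uses the simplex of Jaggi (2013) and Lan (2013), and shows that the exponent in Theorem 3.5 is optimal. Part (b) shows that the theorem does not extend to all norms for any $s>0$. An improvement over $1/t$ remains possible with side information.

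**Corollary 4.2.** For every norm on $\mathbb R^d$ and every $\mathcal X$, there is an inner product with the following property. Let $f$ be convex and $L$-smooth on $\mathbb R^d$ in the given norm, and measure $W_s$ in that norm. Then Algorithm 3, run with this inner product, satisfies $G_t\le C_{s,\alpha}LW_s^2/t^\alpha$ whenever $1\le\alpha<2s$.

The inner product depends on $\mathcal X$ and the norm, but not on $f$. We leave open whether it can be learned during the run. The proofs are in Appendix C.

## A. Proofs for the Groundwork

**Proof of Lemma 2.1.** Let $E$ be the direction space of an affine subspace attaining $w_n$. Every $b\in\mathcal X-\mathcal X$ has $\|b\|\le D$ and $\operatorname{dist}(b,E)\le2w_n$. For (a), take $M=\min\{1,\delta/(2D)\}\Pi_E+\Pi_{E^\perp}$. Then $\|Mb\|\le\delta/2+2w_n\le\delta$.

For (b), let $E_k$ be the sum of these direction spaces for $n=2^j-1$, $0\le j\le k$. These subspaces are nested, $E_0=\{0\}$, and
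$$\dim E_k<2^{k+1},\qquad\operatorname{dist}(b,E_k)\le2W_s2^{-ks}\quad\text{for }b\in\mathcal X-\mathcal X.\tag{2}$$
For $k<m$ let $R_k$ be the orthogonal projection onto $E_{k+1}\cap E_k^\perp$, and let $R_m=\Pi_{E_m^\perp}$. Put $M=\sum_{k=0}^m2^{-(m-k)(s+1)}R_k$. By (2),
$$\|Mb\|\le2W_s2^{-ms}\sum_{k=0}^m2^{-(m-k)}\le\delta,$$
$$-\ln\det M\le(s+1)\ln2\sum_{k<m}(m-k)2^{k+2}\le6(s+1)2^m.\qquad\square$$

**Proof of Lemma 2.2.** The statement is invariant under invertible linear maps. So assume $\Sigma'=I$ and $\Sigma=A^2$, with $A=\operatorname{diag}(\alpha_i)\succ0$. The hypothesis becomes $\|\Delta\|\ge1/2$. Consider
$$\Sigma_1=\tfrac14(I+A)^2,\qquad\Sigma_2=A+\Delta\Delta^\top.$$
Both matrices are $\preceq\frac12(A^2+I)+\Delta\Delta^\top$.

Let $l$ be an affine function with gradient $u$ that is nonnegative on the two given ellipsoids. This means $l(\theta)\ge\|Au\|$ and $l(\theta')\ge\|u\|$. Then
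$$l(\bar\theta)\ge\tfrac12\|(I+A)u\|,\qquad l(\bar\theta)^2=l(\theta)l(\theta')+\langle u,\Delta\rangle^2\ge u^\top\Sigma_2u .$$
Thus $l$ is nonnegative on $\mathcal E(\bar\theta,\Sigma_1)$ and on $\mathcal E(\bar\theta,\Sigma_2)$. By separation, both lie in the convex hull.

If some $\alpha_i\ge2$, then $\det\Sigma_1/\det A=\prod_i\frac{(1+\alpha_i)^2}{4\alpha_i}\ge\frac98$, since every factor is at least $1$. Otherwise $\det\Sigma_2/\det A=1+\Delta^\top A^{-1}\Delta\ge\frac98$. $\square$

## B. Proofs for the Width-Adaptive Algorithm

### B.1 The regularizer

**Proof of Lemma 3.1.** Let $(\theta,\Sigma)$ be admissible and $u\in\operatorname{conv}V$. By convexity, $a_\theta(u)/\tau\ge(\hat u^\top\Sigma\hat u)^{1/2}$. We have
$$\frac{\pi(\Sigma)}\tau\overset{①}{\ge}\big(\operatorname{tr}\Sigma^\circ-d-\ln\det\Sigma^\circ\big)+1-\ln(\hat u^\top\Sigma\hat u)\overset{②}{\ge}1-2\ln\frac{a_\theta(u)}\tau\overset{③}{\ge}-\frac{a_\theta(u)}{2\tau}.\tag{3}$$
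Step ① holds because the Schur complement $\det\Sigma/\det\Sigma^\circ$ is the minimum of $y^\top\Sigma y$ over vectors $y$ with last coordinate $1$. Step ② drops the nonnegative bracket, and ③ uses $2\ln\xi\le1+\xi/2$ for $\xi>0$. It follows that $-a_\theta(u)-\pi(\Sigma)\le-a_\theta(u)/2\le0$, so $\psi_V(u)\le0$.

If $u\notin\operatorname{conv}V$, some affine function is nonnegative on $V$ and negative at $u$. Adding large multiples of it to $a_\theta$ preserves admissibility, so $\psi_V(u)=+\infty$.

Finally, let $N$ be adequate and let $M$ attain $\Gamma(\delta)$. Since $0\in\mathcal X$, we have $\|Mv\|\le\delta=Nr$ on $V$. So $\theta=(0,N+1)$ and $\Sigma=\operatorname{diag}(M^2,1)$ form an admissible pair. It has $a_\theta\equiv(N+1)\tau$ and $\pi(\Sigma)\le(2N+1)\tau$. Hence $\psi_V\ge-(3N+2)\tau\ge-5\kappa$. $\square$

**Proof of Lemma 3.2.** Fix $u_0\in V$. By (3),
$$J_p\le\ell_x(p)-\tfrac12a_\theta(u_0)-\langle\nabla a_\theta,p-u_0\rangle-\tfrac1{4L}\|\nabla f(x)-\nabla a_\theta\|^2,$$
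and $a_\theta(u_0)\ge0$. So $\theta$ is bounded on each superlevel set of $J_p$. On such a set, $\pi(\Sigma)$ and $\hat u_0^\top\Sigma\hat u_0$ are then bounded above. Step ① of (3) now bounds $\Sigma^\circ$, and hence $\Sigma$. The bound on $\pi(\Sigma)$ keeps $\det\Sigma$ away from $0$. The superlevel sets are therefore compact, and a maximizer $(\theta,\Sigma)$ exists.

In the variables $(\theta,\Sigma^{1/2})$, the admissible set and the function $\pi$ are convex. Thus $(\theta,\Sigma)$ remains a maximizer when the squared norm in $J_p$ is replaced by its linearization at $\theta$. Up to a constant, the resulting objective at $(\theta',\Sigma')$ is
$$-a_{\theta'}(p)+\tfrac1{2L}\langle e,\nabla a_{\theta'}\rangle-\pi(\Sigma')=-a_{\theta'}(x^+)-\pi(\Sigma').$$
So $\psi_V(x^+)=-a_\theta(x^+)-\pi(\Sigma)$. This is finite, which gives $x^+\in\operatorname{conv}V$.

For every $u$,
$$\ell_x(u)+\psi_V(u)+L\|u-p\|^2\ge(\ell_x-a_\theta)(u)-\pi(\Sigma)+L\|u-p\|^2\ge J_p(\theta,\Sigma),$$
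with equality throughout at $u=x^+$. Hence $\Phi(p)=J_p(\theta,\Sigma)$.

As a Moreau envelope of a closed proper convex function, $\Phi$ is convex and continuously differentiable, with $\nabla\Phi(p)=2L(p-x^+)=e$. Lastly,
$$J_x(\theta,\Sigma)=\Phi(p)+\langle e,x-p\rangle=\Psi-D_\Phi(x,p).\qquad\square$$

**Proof of Lemma 3.3.** Let $(\theta',\Sigma')$ maximize $J_x$ for $V\cup\{v\}$, with value $\Psi'$. The function $\langle\cdot,\hat v\rangle$ is positive in the interior of $\mathcal E(\theta',\Sigma')$, so that interior does not contain $\theta$. Lemma 2.2 gives a pair $(\bar\theta,\bar\Sigma)$, admissible for $V$, with
$$\pi(\bar\Sigma)\le\tfrac12\big(\pi(\Sigma)+\pi(\Sigma')\big)+\tau\|\Delta^\circ\|^2-\tau\ln\tfrac98 .$$

By the choice of $r$, we have $\|\nabla a_\theta\|^2/(4L)=\tau\|\theta^\circ\|^2$. So $J_x+\pi$ is an affine function of $\theta$ minus $\tau\|\theta^\circ\|^2$. Its value at $\bar\theta$ exceeds the mean of its values at $\theta$ and $\theta'$ by exactly $\tau\|\Delta^\circ\|^2$. The two terms in $\Delta^\circ$ cancel, and
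$$\Psi\ge J_x(\bar\theta,\bar\Sigma)\ge\tfrac12(\Psi-\eta+\Psi')+\tau\ln\tfrac98 .$$
Since $\tau\ln\frac98\ge\eta$, we conclude that $\Psi'\le\Psi-\eta$. $\square$

### B.2 The hint routine

**Proof of Lemma 3.4.** *Correctness.* Suppose $y\in\mathcal X$ satisfies all the inequalities. We show by induction that $P$ contains $\Pi_E(y+u)$ whenever $\|u\|\le\delta/2$.

In an extension we have $\phi\in E'$, and
$$\big|\big\langle\phi,\,y+u-\tfrac{v^++v^-}2\big\rangle\big|\le\tfrac12\langle\phi,b\rangle+\tfrac\delta2\|\phi\|\le\omega,$$
because $Q\succeq\delta^2I$. So the property is preserved.

In a cut, $\omega\le2\delta$ gives $\|\phi\|\le2$. As $0\in\mathcal X$, it also gives $|\langle\phi,y\rangle|\le\langle\phi,b\rangle\le2\delta$. Moreover $h-\phi\in E$, and $\langle\phi,z\rangle=0$ because $z\in QE$. Therefore
$$\langle h-\phi,\Pi_E(y+u)-\zeta\rangle=\langle h,y-z\rangle-\langle\phi,y\rangle+\langle h-\phi,u\rangle<-4\delta+2\delta+\tfrac32\delta<0 .$$
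So $\phi\ne h$, and the property is again preserved. Thus $P$ always contains a ball of radius $\delta/2$ in $E$, and the routine cannot have halted.

*Number of updates.* Let $\det_EQ$ be the determinant of the quadratic form $Q$ restricted to $E$, in an orthonormal basis. In an extension $h\notin E$, since otherwise $\phi=0$ and $\omega=0$. Put $q=\operatorname{dist}(h,E)\in(0,1]$.

An orthonormal basis of $E$, together with $\phi/q$, is a basis of $E'$ of unit volume. The form $Q$ is block diagonal in this basis. The matrix determinant lemma gives
$${\det}_{E'}Q'\ge{\det}_EQ\cdot\frac{\phi^\top Q\phi}{q^2}\Big(1+\frac{\langle\phi,b\rangle^2}{\phi^\top Q\phi}\Big)=\frac{\omega^2}{q^2}\,{\det}_EQ.\tag{4}$$
The map $u\mapsto(\Pi_Eu,\langle\phi,u\rangle)$ on $E'$ scales volume by $q$. It sends $P'$ to the product of $P$ and an interval of half-length $\omega$. Apply Fischer's determinant inequality to the matrix of any ellipsoid in this product. This yields $\mu(P')\le\mu(P)\,\omega/q$. So extensions do not increase $\mu(P)/\sqrt{\det_EQ}$, which starts at $1$.

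In a cut, $\zeta$ is not an interior point of the new polytope $P_{\rm new}$. Lemma 2.2, applied to the old and new maximum-volume ellipsoids, gives $\mu(P)^2\ge\frac98\mu(P)\mu(P_{\rm new})$. After $n$ extensions and $k$ cuts we thus have
$$\mu(P)\le(8/9)^k\sqrt{{\det}_EQ}.\tag{5}$$

Let $M$ attain $\Gamma=\Gamma(\delta)$, and let $b_1,\dots,b_n$ be the vectors added to $Q$. Then
$$4^n\overset{①}{\le}\frac{\det_EQ}{\delta^{2n}}\overset{②}{\le}\det\frac Q{\delta^2}\overset{③}{\le}e^{2\Gamma}\det\Big(I+\sum_{i=1}^n\frac{(Mb_i)(Mb_i)^\top}{\delta^2}\Big)\overset{④}{\le}2^ne^{2\Gamma}.$$
Here ① follows from (4), and ② from $Q\succeq\delta^2I$ and eigenvalue interlacing. In ③ we multiplied by $M$ on both sides and used $M^2\preceq I$. Step ④ holds because $\|Mb_i\|\le\delta$, so each rank-one term at most doubles the determinant. Hence $2^n\le e^{2\Gamma}$, and $n\le3\Gamma$.

If the routine has not halted, then $\mu(P)\ge(\delta/2)^n$. With (5) this gives $(9/8)^k\le2^{3n/2}e^\Gamma\le e^{4\Gamma}$, so $k\le34\Gamma$. $\square$

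### B.3 Convergence rate

The next lemma connects the two parts. A round without descent rules out a ball around the hint.

**Lemma B.1.** In Line 6 of Algorithm 2 we have $c\le\ell_{x^+}\le f$ on $\mathcal X$. If $N$ is adequate, then $c(z)-4\delta\|\nabla c\|\ge\Psi-10\kappa$.

**Proof.** The test in Line 4 failed, so $a_\theta>0$ on $\mathcal X$. This proves the first claim.

Write $g=\nabla c$, $\pi=\pi(\Sigma)$ and $\beta=D_\Phi(x,p)\in[0,\eta]$, and let $e$ be as in Lemma 3.2. Note that $g-e=\nabla f(x^+)-\nabla f(x)$. We have
$$c(p)\overset{①}{=}f(x^+)+\psi_V(x^+)+\pi+\frac{\langle g,e\rangle}{2L}\overset{②}{\ge}\Psi-\eta+\pi+\frac{\langle g,e\rangle}{2L},\tag{6}$$
$$c(x)=f(x)-a_\theta(x)-D_f(x,x^+)\overset{③}{\le}\Psi-\beta+\pi+\frac{\|e\|^2}{4L}-\frac{\|g-e\|^2}{2L}.$$
Step ① uses Lemma 3.2, and ② holds because the test in Line 5 failed. Step ③ uses $J_x(\theta,\Sigma)=\Psi-\beta$ and (1). Subtracting gives
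$$c(p)-c(x)\ge\beta-\eta+S,\qquad S\overset{\rm def}{=}\frac{\|g\|^2+\|g-e\|^2}{4L}.$$

By continuity of $D_\Phi(x,\cdot)$, we have $\gamma>0$, and either $\gamma=1/(N+1)$ or $\beta=\eta$. In both cases,
$$c(z)-c(p)=\frac{1-\gamma}\gamma\big(c(p)-c(x)\big)\ge N(S-\eta).$$
Combine this with (6) and $\langle g,e\rangle\ge-\|g-e\|^2/4$ to get
$$c(z)\ge\Psi+\pi-(N+1)\eta+\frac N{4L}\|g\|^2 .$$

We bound the last three terms.

- Lemmas 3.1 and 3.2 give $-5\kappa\le\psi_V(x^+)=-a_\theta(x^+)-\pi\le\pi$.
- The choice of $\eta$ gives $(N+1)\eta\le\kappa/5$.
- Completing the square gives $\frac N{4L}\|g\|^2\ge4\delta\|g\|-16L\delta^2/N=4\delta\|g\|-4\kappa$.

The losses add up to less than $10\kappa$. $\square$

**Lemma B.2.** Let $x\in\mathcal X$ satisfy $f(x)-f^*\le G$. Any pair returned by Attempt$(x,G,N)$ has $\bar x\in\mathcal X$ and $\lambda\le f^*$. If $N$ is adequate, the attempt returns a pair with $f(\bar x)-\lambda\le G/2$.

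**Proof.** All points $x^+$ and $\bar x$ lie in $\operatorname{conv}V\subset\mathcal X$, by Lemma 3.2. Let $c_i$ be the functions from Line 6 and $z_i$ the corresponding hints.

Suppose that, on return, some $y\in\mathcal X$ has $\max_ic_i(y)<\lambda$. Then $\langle\nabla c_i,y-z_i\rangle<-4\delta\|\nabla c_i\|$ for all $i$. So no $\nabla c_i$ vanishes, and by Lemma 3.4 the hint routine has not halted. This contradicts the return. Hence $\lambda\le\min_{\mathcal X}\max_ic_i\le f^*$.

Now let $N$ be adequate. Initially $\Psi\le f(x)+\psi_V(x)\le f^*+G$. At any time, the point $\bar x=x-\nabla\Phi(x)/(2L)$ satisfies
$$f^*\le f(\bar x)\le\ell_x(\bar x)+L\|\bar x-x\|^2=\Psi-\psi_V(\bar x)\le\Psi+5\kappa.\tag{7}$$

Line 4 lowers $\Psi$ by at least $\eta$, by Lemmas 3.2 and 3.3. So does Line 5, because the new potential is at most $f(x^+)+\psi_V(x^+)$. Line 6 leaves $\Psi$ unchanged. Thus at most $(G+5\kappa)/\eta=350N$ rounds end in Line 4 or 5. By Lemma 3.4, at most $37N+1$ rounds reach Line 6. The attempt therefore returns within $400N$ rounds.

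Since $\Psi$ never increases, Lemma B.1 gives $\lambda\ge\Psi-10\kappa$ for the final $\Psi$. Together with (7), this yields $f(\bar x)-\lambda\le15\kappa=G/2$. $\square$

**Proof of Theorem 3.5.** A round makes one gradient call and one LMO call in Line 3, and at most two more LMO calls in Algorithm 1. The initial gap bounds $f(x)-f^*$ and is at most $LD^2/2\le2LW_s^2$. Lemma B.2 then gives feasibility and $f(x_t)-f^*\le G_t$, by induction.

Assume $G_t>0$. Let $G^{(0)},\dots,G^{(j)}=G_t$ be the successive values of $G$, so that $G^{(i)}\ge2^{j-i}G_t$. Let $N(G)$ be the least integer adequate for $G$. Every larger integer is adequate too, since $\Gamma$ is nonincreasing. By Lemma B.2, the doubling search spends $O(N(G))$ rounds on the value $G$. Hence
$$t\le C\sum_{i=0}^jN(G^{(i)}).\tag{8}$$

For $G\le2LW_s^2$, let $m$ be the least integer with $2^{m(1+2s)}\ge320LW_s^2/G$, and put $N=\lceil6(s+1)2^m\rceil$. Then
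$$\delta^2\ge\frac{2^mG}{20L}\ge16W_s^22^{-2ms},$$
so $N$ is adequate by Lemma 2.1(b). Thus $N(G)\le C_s(LW_s^2/G)^{1/(1+2s)}$. Summing the geometric series in (8) gives $t\le C_s(LW_s^2/G_t)^{1/(1+2s)}$, which is the first bound.

For the second bound, fix $n$ and let $G\le LD^2/2$. If $N\ge1920Lw_n^2/G$, then $\delta\ge4w_n$. We also always have $\delta^2\ge G/(120L)$. Lemma 2.1(a) therefore gives
$$N(G)\le1+\frac{1920Lw_n^2}G+\frac n2\ln\frac{480LD^2}G .$$
If $G_t>\varepsilon$, then $j\le\log_2(LD^2/\varepsilon)$, and (8) yields
$$t\le C\Big(\frac{Lw_n^2}\varepsilon+(n+1)\ln^2\Big(2+\frac{LD^2}\varepsilon\Big)\Big).$$
Enlarging $C$ proves the claim. $\square$

## C. Proofs for Lower Bounds and Other Norms

**Proof of Proposition 4.1.** In both parts, the LMO returns the minimizing vertex of smallest index.

(a) Let $f=\frac L2\|\cdot\|^2$ and $\mathcal X=\operatorname{conv}\{u_0,\dots,u_{2t+1}\}$, where the $u_i$ are orthonormal and $x_0=u_0$. After the $i$-th LMO query, choose $u_i$ orthogonal to all LMO queries so far. After the output, choose the remaining vertices orthogonal to all LMO queries and to the output. This is possible because $d\ge3t+3$.

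The $i$-th query vanishes on all $u_k$ with $k\ge i$, so its answer depends only on $u_0,\dots,u_i$. The construction is therefore consistent. A feasible output lies in $\operatorname{conv}\{u_0,\dots,u_t\}$, so its error is at least
$$\frac L{2(t+1)}-\frac L{4(t+1)}=\frac L{4(t+1)}.$$
Finally, $w_n\le1$ for all $n$, and $w_n=0$ for $n\ge2t+1$. So $W_s\le(2t+1)^s$.

(b) By scaling $f$, it suffices to treat one value of $L$. Put $m=t+1$ and $\chi=1/(8m)$, and let $g(y)=\max_{k\le m}\{-y_k-k/(2m)\}$ on $\mathbb R^m$.

We use the following result of Guzmán & Nemirovski (2015, Section 2 and Proposition 1). There is a kernel $K$ such that, for every convex $g$ that is $1$-Lipschitz in $\ell_\infty$, the function
$$F(y)=\min_{\|u\|_\infty\le\chi}\{g(y+u)+K(u)\}$$
is convex, is $C\chi^{-1}\ln m$-smooth in $\ell_\infty$, and satisfies $g-\chi\le F\le g$. For our $g$, the smoothness constant is $L=O(m\ln m)$.

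Suppose $y$ is supported on the first $i-1$ coordinates. Within distance $2\chi$ of $y$, the terms of $g$ with $k>i$ are at most the term with $k=i$. So, near $y$, the function $F$ depends only on the first $i$ coordinates.

Let $U$ have orthonormal columns $u_1,\dots,u_m$. Take $\mathcal X=U\mathcal M_m$, $f(x)=F(U^\top x)$, $x_0=0$, and the norm
$$\|U^\top x\|_\infty+\|x-UU^\top x\|_2 .$$
We may assume that the method makes exactly $t$ queries, and we treat its output as query $m$. After query $i$, choose $u_i$ orthogonal to the first $i$ queries. For either oracle, answer $i$ then depends only on $u_1,\dots,u_i$, so this construction is consistent too.

The output is orthogonal to $u_m$, so its value is at least $-1/2-\chi$. On the other hand, $F(1,\dots,1)\le-1$. The error is therefore at least $1/4$.

It remains to bound the widths of $\mathcal M_m$ in $\ell_\infty$. Coordinate $k$ of its $j$-th vertex is $\mathbb 1_{k\le j}=\langle\alpha_j,\beta_k\rangle$. Here $\alpha_j$ indicates the maximal dyadic intervals that partition $\{1,\dots,j\}$, and $\beta_k$ indicates the dyadic intervals of length at most $m$ that contain $k$. All these vectors have squared Euclidean norm $O(\ln m)$.

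For $n\ge C\ln m$, the Johnson-Lindenstrauss lemma gives a linear map $T$ into $\mathbb R^n$ with
$$|\langle T\alpha_j,T\beta_k\rangle-\langle\alpha_j,\beta_k\rangle|\le\frac{C\ln^{3/2}m}{\sqrt n}\qquad\text{for all }j,k.$$
The vectors $(\langle T\alpha_j,T\beta_k\rangle)_{k\le m}$ lie in a subspace of dimension at most $n$, so $w_n$ obeys the same bound. Also $w_n\le1$ for all $n$, and $w_n=0$ for $n\ge m$. Hence
$$W_s^2\le C_sm^{\max\{0,2s-1\}}\ln^3m,\qquad LW_s^2\le C_sm^{\max\{1,2s\}}\ln^4m.\qquad\square$$

**Proof of Corollary 4.2.** Let $\|\cdot\|$ be the given norm, and assume $0\in\mathcal X$. The construction of nested subspaces satisfying (2) works in any norm and does not depend on $s$. Stop it at an index $k_0$ with $E_{k_0}=\mathbb R^d$.

By John's theorem, each $E_k$ carries a Euclidean norm with $\|u\|\le|u|_k\le2^{(k+1)/2}\|u\|$. Define
$$|x|^2=\min\Big\{\sum_{k=1}^{k_0}2k^2|y_k|_k^2:\ x=\sum_{k=1}^{k_0}y_k,\ y_k\in E_k\Big\}.$$
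This is a quotient of a Euclidean norm, so it is Euclidean. Since $\sum_k1/(2k^2)<1$, the Cauchy-Schwarz inequality gives $\|x\|\le|x|$. Thus $f$ is $L$-smooth for $|\cdot|$ and satisfies (1) in that norm.

For $x\in\mathcal X$, let $u_k$ be a point of $E_k$ nearest to $x$ in $\|\cdot\|$, and put $y_k=u_k-u_{k-1}$. By (2), $\|y_k\|\le4W_s2^{-(k-1)s}$. For $s>1/2$ it follows that
$$|x-u_m|^2\le\sum_{k>m}2k^2\,2^{k+1}\|y_k\|^2\le C_sW_s^2(m+1)^22^{-m(2s-1)} .$$
Put $s'=(\alpha-1)/2$, so that $0\le s'<s-1/2$. As $\dim E_m<2^{m+1}$, the quantity $W_{s'}$ measured in $|\cdot|$ is at most $C_{s,\alpha}W_s$. Theorem 3.5, applied with $s'$, completes the proof. $\square$
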